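# The Risk Floor of Semiparametric Information States: Trained Recurrences Versus a Delay Line

Claude

*Autonomous unpublished manuscript*

***Abstract*— Semiparametric Information State Embedding (SISE) compresses a history with a trained echo state network (ESN) and predicts from the network state nonparametrically. Its guarantee contains an unevaluated risk floor. We bound this floor in the worst case over stationary hidden Markov models with $S$ states and observations in $[0,1]^d$. For $a$ neurons and an arbitrary readout, the excess log-loss lies between $d\log S/(e(a+d))$ and $\log S/(\lfloor a/d\rfloor+1)$. An untrained delay line achieves the upper bound, which is asymptotically exact as $S\to\infty$ when $d$ divides $a$. The lower bound holds for every architecture definable in an o-minimal structure, including GRUs and LSTMs, with unbounded weights and exact arithmetic. It rests on a simulation theorem: after a suitable re-encoding of the observations, such a network's state is nearly a randomized function of $a$ scalar observations, selected independently of the data. The hard models depend on the architecture and have rapidly oscillating emission densities. We also give one fixed analytic model, Tiger with von Mises noise, on which no network built from arithmetic, comparisons, exp and log, of any width, has smaller worst-history reward error than a constant predictor.**

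## I. Introduction

An agent in a partially observed Markov decision process (POMDP) must act on a history $h_t$ that grows without bound. An *approximate information state* (AIS) replaces this history by a recursively updated vector $x_t\in\mathbb R^a$ that nearly preserves the predictions of the next reward and observation [2].

Bhatt, Mao, Koppel and Başar [1] construct such a state by training an ESN against kernel estimates of the predictive densities. For $N$ sampled states, their Theorem 4 bounds the total variation error by

$$\sqrt{\mathtt R^*}+O(N^{-g}),\qquad g\le 1/a. \tag{1}$$

Here $\mathtt R^*$ is the minimum risk of the network class, which enters their proof as a bound on a Kullback–Leibler (KL) divergence. Its dependence on $a$ is not determined. One might expect that divergence to be very small: the weights are trained, the readout is unrestricted, and a single real number can hold arbitrarily many bits.

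The closest quantitative result is due to Sharan, Kakade, Liang and Valiant [3]. For a hidden Markov model (HMM) with $S$ states, a window of $\ell$ observations has excess log-loss at most $\log S/\ell$. They also show that, for large $S$, *windows* cannot improve on this by more than a constant factor. Lower bounds for recursive memory in [4], [5] count bits, so they do not constrain an exact real state. Dimension bounds for exact continuous summaries [6], [7] cannot force a width beyond $S-1$, since the belief is such a summary.

On the positive side, recurrent networks approximate stable filters uniformly in time [8]. On finite alphabets, exponential memory traces can be much more efficient than windows [9]. Experiments in [10] find that frozen recurrences often match trained ones. None of these results says whether training a real-valued recurrence of width $a$ can beat storing $a$ numbers in the worst case.

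**Main Contributions.**

1) We show that, on suitably re-encoded data, a *tame* statistic of dimension $a$ can be simulated to any accuracy from $a$ scalar observations, simultaneously for all weights (Theorems 1 and 2). Tameness is defined in Sec. II and covers the usual architectures.
2) We determine the worst-case floor of the ESN within a factor $2e$ for all $a,d,S$, and with the sharp constant when $d\mid a$ and $S\to\infty$ (Theorem 3). This extends the lower bound of [3] from windows to all tame recurrences, and to every $S\ge2$.
3) We give a fixed two-state POMDP on which no recurrence definable from the exponential function is a nontrivial AIS over all histories, whatever its width (Theorem 4).

O-minimality was applied to network capacity in [11]. Our use of Jacobian kernels follows the tradition of [12], and our oscillatory estimate combines nonstationary phase with uniform monotonicity, which is also used in [13].

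## II. Approximate Information States

We use the AIS requirement of [1], [2] in its every-history form. In particular, a state with reward error $\varepsilon_r$ must admit a readout $\hat r$ with

$$|\mathbb E[r_t\mid h_t,u_t]-\hat r(x_t,u_t)|\le\varepsilon_r\quad\text{for all }h_t,u_t. \tag{2}$$

### A. Tame Recurrences

"Definable" means definable, with real parameters, in a fixed o-minimal expansion of the real field (Sec. VI). The main example is $\mathbb R_{\exp}$. It contains every map given by a finite formula in arithmetic operations, comparisons, exp and log.

**Definition 1.** A *tame recurrence of width $a$* is an update

$$x_t=\mathscr H(w_t,x_{t-1},o_t),\qquad x_t\in\mathbb R^a,\quad o_t\in[0,1]^d,$$

with $\mathscr H$ definable. The weights $w_t$ are arbitrary deterministic vectors of a fixed dimension and may vary with $t$.

The ESN of [1],

$$x_t=(1-\beta)x_{t-1}+\beta f_x(W^xx_{t-1}+W^yo_t+b_t), \tag{3}$$

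is tame for sigmoid, tanh and ReLU activations. The term $b_t$ collects the action and reward inputs. GRUs, LSTMs and updates computed by a deep network of any fixed size are also tame, with $a$ counting all variables carried between steps. We assume neither the echo state property nor continuity.

The *delay line* is (3) with $\beta=1$ and $b_t=0$, where $W^y$ copies $o_t$ into the first $d$ neurons and $W^x$ shifts each block of $d$ neurons to the next. For the three activations above, its state is an injective function of the last $\lfloor a/d\rfloor$ observations.

### B. The Risk Floor

Consider a stationary HMM with hidden states $s_t$ and history $h_t=o_{1:t}$. The excess log-loss of the best measurable readout is

$$E_t=\min_g\ \mathbb E\,D_{KL}\big(\mathbb P(o_{t+1}\in\cdot\mid h_t)\,\|\,g(x_t)\big)=I(o_{t+1};h_t\mid x_t).$$

Logarithms are natural.

**Definition 2.** The *risk floor* of $\mathscr H$ is

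$$\mathtt R_{\mathscr H}(S)=\sup_{\text{HMM}}\ \inf_{x_0,\,(w_t)}\ \limsup_{t\to\infty}E_t,$$

where the supremum is over stationary HMMs with at most $S$ states and observations in $[0,1]^d$.

The weights are chosen with full knowledge of the model, so the floor persists with unlimited data and computation.

**Remark**: *An HMM is a POMDP with constant reward whose actions have no effect. Exploratory actions drawn independently of the observations can be conditioned on and absorbed into $w_t$, so our lower bounds cover them. They do not cover actions computed by an arbitrary readout and fed back into the network, since that would add a memory channel that is not tame.*

## III. Tame Statistics as Subsamples

Let $\mathbb T=\mathbb R/\mathbb Z$. An *encoding* is a Lipschitz map $\tau:[0,1]\to\mathbb T$ that carries Lebesgue measure to the uniform law. It acts on vectors coordinatewise.

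If $O$ has density $\Phi(\tau(o))$ on $[0,1]^n$, then $\tau(O)$ has density $\Phi$ and is sufficient for it. An encoding therefore changes no posterior. Write $\Phi_J$ for the marginal of $\Phi$ on the coordinates in $J$.

**Theorem 1** (Subsampling)**.** *Let $n>a$, and let $F_w:[0,1]^n\to\mathbb R^a$ be a definable family. Let $\mathscr P$ be a finite set of continuous densities on $\mathbb T^n$, and let $\eta>0$. There is an encoding $\tau$ with the following property.*

*For every $w$ there are a law $\nu_w$ on the $a$-element subsets $J\subset\{1,\dots,n\}$ and Markov kernels $K_{w,J}$ from $\mathbb T^J$ to $\mathbb R^a$, Borel in $w$, such that*

$$d_{TV}\Big(\mathrm{Law}\,F_w(O),\ \sum_J\nu_w(J)\,\Phi_JK_{w,J}\Big)\le\eta$$

*whenever $\Phi\in\mathscr P$ and $O$ has density $\Phi(\tau(o))$.*

Thus $F_w(O)$ can be simulated by choosing $a$ positions in advance and reading only those. The number $a$ is optimal, since $F_w$ may output $a$ coordinates.

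Counting dimensions does not prove the theorem, and neither does a high frequency alone. For $\tau(t)=Mt\bmod1$, the scalar $o_1-o_2$ reveals $\tau(o_1)-\tau(o_2)$ for every $M$. Our encoding changes its frequency on a fine scale to remove such resonances.

We next pass from a single block to all times. Given densities $q_1,\dots,q_S$ on $\mathbb T$, let $\theta$ be uniform on $\{1,\dots,S\}$. Given $\theta$, let $Z_1,Z_2,\dots$ be i.i.d. with density $q_\theta$. Put

$$\Gamma(q)=I(\theta;Z_{a+1:a+d}\mid Z_{1:a}),$$

and write $\mathrm{Ent}$ for Shannon entropy.

**Theorem 2.** *Let $\mathscr H$ be a tame recurrence of width $a$. Let $q_1,\dots,q_S$ be distinct positive Lipschitz densities, and let $\eta>0$. There is a stationary $S$-state HMM, with positive transition matrix and emission densities $\prod_{j\le d}q_s(\tau(o^{(j)}))$ for some encoding $\tau$, such that for some $n$ and all $t\ge n$:*

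*(i) $\mathrm{Ent}(s_{t+1}\mid h_t)\le\eta$.*

*(ii) For all weights and $x_0$, the law of $(s_{t+1},x_t)$ is within $\eta$ in total variation of the law of $(\theta,W)$, for some randomized function $W$ of $Z_{1:a}$.*

*(iii) For all weights and $x_0$, $E_t\ge\Gamma(q)-\eta$. If $d\mid a$, the delay line has $E_t\le\Gamma(q)+\eta$.*

When $d\mid a$, no training improves on the delay line by more than $2\eta$ on this model. Yet the Bayes filter is a Lipschitz recurrence of width $S-1$ with $E_t=0$.

## IV. Analysis of the Floor

**Theorem 3.** *There are constants $c_S\ge1/e$, with $c_S\to1$ as $S\to\infty$, such that for all $a,d\ge1$ and $S\ge2$, every tame recurrence of width $a$ satisfies*

$$\mathtt R_{\mathscr H}(S)\ge c_S\,\frac{d\log S}{a+d}.$$

*This remains true over HMMs with positive transition matrices and positive Lipschitz emission densities. For the ESN (3) with sigmoid, tanh or ReLU activation, the delay line gives*

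$$\mathtt R_{\mathscr H}(S)\le\frac{\log S}{\lfloor a/d\rfloor+1}.$$

The upper bound is the argument of [3]; the lower bound is the new part. For scalar observations, the floor of the ESN is $(1-o(1))\log S/(a+1)$ as $S\to\infty$, uniformly in $a$.

The next result treats the metric used in (1), and a decision problem.

**Corollary 1.** *Let $\mathscr H$ be tame, with width $a$ and $d=1$.*

*(a) There is a two-state HMM on which, for all large $t$, all weights and all readouts $g$,*

$$\mathbb E\,d_{TV}\big(\mathbb P(o_{t+1}\in\cdot\mid h_t),\,g(x_t)\big)\ge\frac1{20\sqrt a}.$$

*The delay line achieves at most $\sqrt{\log2/(2a+2)}$ on every stationary two-state HMM, for $t\ge a$.*

*(b) For every $S\ge2$ and $\eta>0$ there is an $S$-state HMM with the following property for all large $t$. Some function of $h_t$ names $s_{t+1}$ with probability at least $1-\eta$. For all weights, no function of $x_t$ does so with probability above $1/S+\eta$.*

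Part (a) limits every bound of the form (1). Let $a_N=\lceil4\log N/\log\log N\rceil$. Widths $a\ge a_N$ give $N^{-g}\ge(\log N)^{-1/4}$. On the model built for width $a_N$, every narrower ESN has error at least $1/(20\sqrt{a_N})$.

Hence no choice of width makes both the floor and $N^{-g}$ equal to $o(\sqrt{\log\log N/\log N})$, uniformly over two-state models. This concerns the bound (1); an estimator might adapt to a lower intrinsic dimension.

The models above depend on $\mathscr H$, and we do not bound their Lipschitz constants. For the every-history requirement (2), one fixed smooth model suffices.

In *von Mises Tiger*, the hidden state $s\in\{+1,-1\}$ is uniform and never changes. Listening has constant reward and returns $o\in[0,1]$ with density proportional to $\exp(\tfrac s2\cos2\pi o)$. Opening the first door pays $s$, and opening the second pays $-s$. After $t$ listens the posterior log-odds are

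$$\Lambda_t=\sum_{i\le t}\cos2\pi o_i,$$

and the first door has expected reward $\tanh(\Lambda_t/2)$. Thus $\Lambda_t$ is an exact information state of width one.

**Theorem 4.** *Let $\mathscr H$ be a recurrence of any width that is definable in $\mathbb R_{\exp}$. For all weights, all $x_0$ and all $T>0$, there are two listening histories of equal length in von Mises Tiger that have the same network state, one with $\Lambda_t\ge T$ and the other with $\Lambda_t\le-T$. Consequently (2) fails for every $\varepsilon_r<1$ and every readout.*

A constant readout achieves $\varepsilon_r=1$. If the update and readout are continuous, the failure occurs on an open set of histories, and so has positive probability. That probability may be very small.

Theorem 4 is immediate for networks with fading memory. Its content is that unstable dynamics, gating and unlimited precision do not help. It also shows that, for every-history error, a stability hypothesis such as the one in [8] cannot simply be dropped, even with two hidden states.

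## V. Conclusion

In the worst case over finite HMMs with continuous observations, a trained tame recurrence with a nonparametric readout has, up to a constant factor, at least the risk of a delay line of the same width. The floor in SISE is therefore of order $d\log S/(a+d)$, and a better guarantee requires further assumptions on the emissions. It remains open how the floor depends jointly on the width and on a prescribed smoothness bound for the emission densities.

---

# Supplementary Material

## VI. Definitions and Tools

An expansion of the real field is *o-minimal* if every definable subset of $\mathbb R$ is a finite union of points and intervals. A family is *definable* if it is jointly definable in its parameter and its argument. Definability is preserved by first-order constructions, including composition, differentiation and suprema.

We use the following published facts.

- **(F1)** $\mathbb R_{\exp}$ is o-minimal [15]. So is $\mathbb R_{\mathrm{an},\exp}$, which also contains analytic functions restricted to compact boxes [16].
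- **(F2)** Definable maps are Borel, and are $C^1$ outside a closed null set. A definable set has a null boundary [14].
- **(F3)** For a definable family of functions on $[0,1]$ there is a constant $C$ with the following property. For each member, $[0,1]$ splits into at most $C$ points and intervals, on each of which that member is $C^1$ and monotone [14]. In particular, its variation is at most a family-dependent constant times its supremum norm.
- **(F4)** A Hausdorff limit of compact members of a definable family is definable in the same structure [17], [18].
- **(F5)** No restriction of the sine function to a nonempty open interval is definable in $\mathbb R_{\exp}$ [19].

For a definable family $F_w:[0,1]^n\to\mathbb R^a$, let $\Pi(o)$ be the orthogonal projection onto the kernel of the Jacobian of $F_w$ at $o$. Set $\Pi(o)=\mathrm{Id}$ where $F_w$ is not $C^1$ near $o$. Then $\Pi$ is a definable family, its entries lie in $[-1,1]$, and $\operatorname{tr}(\mathrm{Id}-\Pi)\le a$.

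**Lemma 1.** *Let $s,s'$ take values in the same $S$-element set. If the laws of $(s,W)$ and $(s',W')$ are within $\delta\le1/2$ in total variation, then*

$$|\mathrm{Ent}(s\mid W)-\mathrm{Ent}(s'\mid W')|\le\omega(\delta):=\delta\log S+h_2(\delta),$$

*where $h_2$ is the binary entropy.*

*Proof.* Couple the pairs so that they differ with probability at most $\delta$. Conditioning on the indicator of disagreement lowers $\mathrm{Ent}(s\mid W)$ by at most $h_2(\delta)$. The disagreement event then contributes at most $\delta\log S$. The agreement event contributes at most $\mathrm{Ent}(s'\mid W')$. Exchange the two pairs for the reverse bound. □

## VII. Proofs of Main Results

### A. Proof of Theorem 1

Composing with the injective semialgebraic map $x\mapsto x/\sqrt{1+|x|^2}$, we may assume that $F_w$ is uniformly bounded. All constants below are independent of $w$.

*Step 1: the selected coordinates.* Let $J(o)$ index the $a$ smallest diagonal entries of $\Pi(o)$, with ties broken by index. Put $A_J=\{o:J(o)=J\}$.

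Any $a+1$ diagonal entries of $\Pi$ sum to at least $1$, because $\operatorname{tr}(\mathrm{Id}-\Pi)\le a$. Hence

$$\Pi_{ll}\ge\frac1{a+1}\quad\text{on }A_J,\ \text{ for every }l\notin J. \tag{4}$$

*Step 2: the encoding.* For positive integers $L,m,M$, put $Q=Lm$ and

$$\lambda(t)=1+(\lfloor Qt\rfloor\bmod L),\qquad \tau(t)=MQ\,\lambda(t)\,t\bmod1.$$

On each grid interval $[r/Q,(r+1)/Q)$, the map $\tau$ winds around $\mathbb T$ exactly $M\lambda$ times at constant speed. It vanishes at the grid points. So $\tau$ is an encoding.

*Step 3: cancellation.* Write $\mathrm e(x)=e^{2\pi\mathrm ix}$. Fix $J$ and $k\in\mathbb Z^n$ with $k_l\ne0$ for some $l\notin J$. We claim that for every Borel $g$ with $|g|\le1$,

$$\Big|\int_{A_J}g(F_w(o))\,\mathrm e(k\cdot\tau(o))\,do\Big|\le\frac1L+\frac{C_1L}m+\frac{C_2}M. \tag{5}$$

Here $C_1$ depends only on $F$ and $k$, while $C_2$ may also depend on $L$ and $m$. The integral is that of $g$ against a finite complex measure, so it suffices to treat smooth, compactly supported $g$.

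Define $X_j=\Pi_{jl}/\Pi_{ll}$ on $A_J$, and $X=0$ elsewhere. By (4), $|X_j|\le a+1$. Also $X\cdot\nabla(g\circ F_w)=0$ almost everywhere. Put

$$D(o)=\sum_jk_j\lambda(o_j)X_j(o),\qquad B=\{o\in A_J:|D(o)|\ge1/3\}.$$

We first bound the measure of $A_J\setminus B$. Fix all coordinates except $t=o_l$. On $A_J$ we have

$$D=k_l\lambda(t)+f(t),\qquad f=\sum_{j\ne l}k_j\lambda(o_j)X_j.$$

The factors $\lambda(o_j)\le L$ are constant on this line. By (F3), the variation of $f$ is at most $C_1L/3$.

Split the line into the $m$ periods of $\lambda$. The oscillation of $f$ is at least $1/3$ on at most $C_1L$ of them. On any other period, $|k_l\lambda+f|<1/3$ can hold for at most one of the $L$ values of $\lambda$, since distinct values of $k_l\lambda$ differ by at least $1$. Fubini's theorem gives

$$|A_J\setminus B|\le 1/L+C_1L/m.$$

On $B$ we integrate by parts. Let $Y=X/D$ on $B$, and $Y=0$ elsewhere. For fixed $L$ and $m$, the step function $\lambda$ is definable. So $Y$ is a definable family that does not depend on $M$, and $|Y_j|\le3(a+1)$.

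With $G=g(F_w)\,\mathrm e(k\cdot\tau)$, we have almost everywhere

$$Y\cdot\nabla G=2\pi\mathrm i\,MQ\,\mathbf 1_B\,G. \tag{6}$$

By (F3), every line in direction $j$ splits into a bounded number of intervals on which $\lambda$ is constant, and on which $Y_j$ and the coordinates of $F_w$ are $C^1$ and monotone. This and the boundedness of $F_w$ show that $\partial_jG$ is integrable on the cube. On each such interval, integration by parts gives

$$\Big|\int Y_j\,\partial_jG\,do_j\Big|\le4\sup|Y_j|\,\sup|G|\le12(a+1).$$

Sum over the intervals, integrate over the lines, and sum over $j$. By (6), $|\int_BG|\le C_2/M$. This proves (5).

*Step 4: simulation.* Replace each $\Phi\in\mathscr P$ by a Fejér mean, which is again a density. We can do so while changing both laws in the theorem by at most $\eta/4$, whatever $\tau$ and the kernels are. Thus assume that $\Phi=\sum_kc_k\,\mathrm e(k\cdot z)$ is a finite sum; it remains to achieve error $\eta/2$.

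The marginal $\Phi_J$ consists of the terms with $k$ supported in $J$. Therefore

$$\int g(F_w)\,\Phi(\tau(o))\,do-\sum_J\int_{A_J}g(F_w)\,\Phi_J(\tau(o_J))\,do$$

is a fixed finite linear combination of integrals covered by (5).

Let $\alpha_J(o)$ be the average of $\mathbf 1_{A_J}$ over the grid cube of side $1/Q$ containing $o$. By (F3), $\mathbf 1_{A_J}$ has variation at most a constant $C$ along each coordinate line. Averaging in one coordinate therefore changes it by at most $C/Q$ in $L^1$. The $n$ averaging operators are commuting contractions, so

$$\|\mathbf 1_{A_J}-\alpha_J\|_1\le nC/Q.$$

Choose $L$ large, then $m$, then $M$. For all $w$ and $\Phi$, the law of $F_w(O)$ is then within $\eta/2$ of the law of $F_w(O')$, where $O'$ has density

$$\sum_J\alpha_J(o)\,\Phi_J(\tau(o_J)).$$

This density can be sampled exactly as follows.

1. Choose a grid cube uniformly, and choose $J$ with probability $\alpha_J$ on that cube.
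2. Receive $Z_J\sim\Phi_J$, and fill in the other coordinates of $Z$ uniformly.
3. Choose $O'$ uniformly among the preimages of $Z$ under $\tau$ in the cube.

Only the receipt of $Z_J$ involves $\Phi$. Take $\nu_w(J)=|A_J|$, and let $K_{w,J}$ be the conditional law of $F_w(O')$ given $(J,Z_J)$. These are Borel in $w$ by (F2) and Fubini's theorem. □

### B. Proof of Theorem 2

Let the hidden state be *reset* to an independent uniform value with probability $p$ at each step, and otherwise remain unchanged.

Fix a small $\epsilon>0$. Since the $q_s$ are distinct, there is $\ell\ge a$ with $\mathrm{Ent}(\theta\mid Z_{1:\ell d})\le\epsilon$. Choose $p>0$ with $\ell p\le\epsilon$, and then $n>\ell$ with $(1-p)^n\le\epsilon$.

The state $x_t$ is a definable function of the last $nd$ scalar observations, with $x_{t-n}$ and the last $n$ weights as parameters. Apply Theorem 1 to this family, with tolerance $\epsilon$ and with $\mathscr P$ the $S^n$ product densities corresponding to hidden paths of length $n$. This defines $\tau$.

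*(i)* With probability at least $1-\epsilon$, there is no reset at times $t-\ell+2,\dots,t+1$. On that event $(s_{t+1},\tau(o_{t-\ell+1:t}))$ has the law of $(\theta,Z_{1:\ell d})$. Lemma 1 gives

$$\mathrm{Ent}(s_{t+1}\mid h_t)\le\epsilon+\omega(\epsilon).$$

*(ii)* Condition on $x_{t-n}$, and on the hidden states and reset indicators at times $t-n+1,\dots,t+1$. The last $n$ observations then have density $\Phi(\tau(o))$ for some $\Phi\in\mathscr P$. At a cost of $\epsilon$ in total variation, replace $x_t$ by the simulation of Theorem 1.

Except with probability $\epsilon$, some reset occurs at these times. Let $r$ be the last one. Given $r$, the state $s_{t+1}$ is uniform and independent of $x_{t-n}$ and of all hidden states before $r$.

So, without knowing $s_{t+1}$, we can generate $r$, $x_{t-n}$, the earlier hidden states, the set $J$, and those coordinates of $Z_J$ whose times precede $r$. The remaining coordinates of $Z_J$, at most $a$ in number, are i.i.d. with density $q_{s_{t+1}}$. They can be read from $Z_{1:a}$. The total error is at most $2\epsilon$.

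*(iii)* Write $s=s_{t+1}$ and $o=o_{t+1}$. For $W$ conditionally independent of $o$ given $s$, put

$$V(W)=I(s;o\mid W)=I(s;o)-I(W;o)=\mathrm{Ent}(s\mid W)-\mathrm{Ent}(s\mid W,o).$$

Then $E_t=V(x_t)-V(h_t)$.

Applying a randomized function to $W$ cannot decrease $V$, by data processing. By Lemma 1, a perturbation of size $\delta$ in the law of $(s,W)$ changes $V$ by at most $2\omega(\delta)$. Since $\tau(o)$ is sufficient for $s$, the value of $V$ for the pair $(\theta,Z_{1:a})$ is $\Gamma(q)$.

The proof of (ii) thus gives $V(x_t)\ge\Gamma(q)-2\omega(2\epsilon)$. The proof of (i) gives $0\le V(h_t)\le\epsilon+\omega(\epsilon)$.

If $d\mid a$, the delay line holds exactly the last $a/d\le\ell$ observations. The coupling in (i) then gives $V(x_t)\le\Gamma(q)+2\omega(\epsilon)$. Taking $\epsilon$ small enough proves all three statements. □

### C. Proof of Theorem 3

*Upper bound* (following [3]). Let $\ell=\lfloor a/d\rfloor$ and $\Delta_k=I(o_1;o_{\le-k}\mid o_{-k+1:0})$. By the chain rule, $\Delta_k$ is nonincreasing. Stationarity gives

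$$(\ell+1)\Delta_\ell\le\sum_{k=0}^{\ell}\Delta_k=I(o_{1:\ell+1};o_{\le0})\le\mathrm{Ent}(s_0)\le\log S.$$

The delay line has $E_t\le\Delta_\ell$ for $t\ge\ell$.

*Lower bound.* By Theorem 2, $\mathtt R_{\mathscr H}(S)\ge\Gamma(q)$ for every family of at most $S$ distinct positive Lipschitz densities.

The same holds for distinct laws on a finite alphabet. Represent the letters by uniform densities on disjoint arcs, and approximate in $L^1$ by positive Lipschitz densities. By Lemma 1, $\Gamma$ is continuous under this approximation.

First let each sample reveal $\theta$ with probability $\kappa$, and be blank otherwise. Choose $(1-\kappa)^d=a/(a+d)$. Then

$$\Gamma=(1-\kappa)^a\big(1-(1-\kappa)^d\big)\log S=\Big(1+\frac da\Big)^{-a/d}\frac{d\log S}{a+d}\ge\frac1e\cdot\frac{d\log S}{a+d}.$$

For the sharp constant we use Shamir's secret sharing [20] with erasures. Fix $\epsilon\in(0,1)$ and an integer $k_0>\epsilon^{-2}$, and put $b=a+d$.

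- If $b\le k_0$, take $k=b$ and $\kappa=1$.
- If $b>k_0$, take $k=k_0$ and $\kappa=(1-\epsilon)k_0/b$.

In both cases $\kappa\ge(1-\epsilon)k/b$. Also $\mathbb P(\mathrm{Bin}(j,\kappa)\ge k)\le1/(\epsilon^2k_0)$ for $j<b$. This probability is zero in the first case, and the bound is Chebyshev's inequality in the second.

For large $S$, Bertrand's postulate gives a prime $P\in[S^{1/k}/2,\,S^{1/k}]$, and $P>k_0$. Let $\theta$ be a uniform polynomial over $\mathbb F_P$ of degree less than $k$; there are $P^k\le S$ of these. With probability $\kappa$ a sample is $(\xi,\theta(\xi))$ for a uniform $\xi\in\mathbb F_P$, and otherwise it is blank.

As long as fewer than $k$ points have been seen, the value at a new point is uniform. Hence

$$I(\theta;Z_{j+1}\mid Z_{1:j})\ge\kappa\,(1-k/P)\,\mathbb P(\mathrm{Bin}(j,\kappa)<k)\,\log P.$$

Sum over $j=a,\dots,b-1$, and use $k\log P\ge\log S-k_0\log2$:

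$$\Gamma\ge(1-\epsilon)\Big(1-\frac1{\epsilon^2k_0}\Big)\Big(1-\frac{k_0}P\Big)\,\frac{d\,(\log S-k_0\log2)}{a+d}.$$

Since $P\ge S^{1/k_0}/2$, we may let $S\to\infty$ uniformly in $a$ and $d$. Then let $k_0\to\infty$, and finally $\epsilon\to0$. □

### D. Proof of Corollary 1

*(a)* Take $q_\pm(z)=1\pm\kappa\cos2\pi z$ with $\kappa=1/(2\sqrt a)$. Then $d_{TV}(q_+,q_-)=1/(\pi\sqrt a)$, and encoding preserves this distance.

The affinity $\int\sqrt{q_+q_-}$ is at least $1-\kappa^2/2$, so the affinity of $a$ samples is at least $7/8$. Cauchy–Schwarz gives

$$\int\min(q_+^{\otimes a},q_-^{\otimes a})\ge\tfrac12(7/8)^2>\tfrac13.$$

By the triangle inequality, any predictor based on $Z_{1:a}$ has expected distance at least $1/(6\pi\sqrt a)$ from the true emission law.

Theorem 2(ii) transfers this bound to $x_t$ with loss $\eta$. The history-based prediction has expected distance from the true emission law at most

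$$\mathbb E[1-\mathbb P(s_{t+1}\mid h_t)]\le\mathrm{Ent}(s_{t+1}\mid h_t)\le\eta. \tag{7}$$

Since $6\pi<20$, a small $\eta$ gives the lower bound. The upper bound follows from the proof of Theorem 3 and the inequalities of Pinsker and Jensen.

*(b)* Choose the $q_s$ within $\eta/(2a)$ of uniform in total variation. Then $Z_{1:a}$ identifies $\theta$ with probability at most $1/S+\eta/2$. Apply Theorem 2 with tolerance $\eta/2$, using (ii) for the network and (7) for the history. □

### E. Proof of Theorem 4

Put $n=a+1$, $\psi(t)=\cos2\pi t$ and $\Psi(o)=\sum_{j\le n}\psi(o_j)$. Let $F_v(o)$ be the state after $n$ listens, where $v$ collects the starting state and the weights.

**Lemma 2.** *There is $\gamma>0$ such that, for every $v$, some $o,o'\in[0,1]^n$ satisfy $F_v(o)=F_v(o')$ and $\Psi(o')-\Psi(o)\ge\gamma$.*

*Proof.* Define

$$\phi_v(o)=\sup\{\Psi(o')-\Psi(o):F_v(o')=F_v(o)\}\ge0.$$

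If the lemma fails, there are $v_i$ with $\sup\phi_{v_i}\to0$. The family $\phi_v$ is definable in $\mathbb R_{\mathrm{an},\exp}$. So (F1) and (F3) give $\int|\nabla\phi_{v_i}|\to0$.

The function $\Psi+\phi_v$ is constant on the fibres of $F_v$. By (F2), on an open set of full measure $\phi_v$ is $C^1$ and $F_v$ is $C^1$ with locally constant rank. There the rank theorem gives $\Pi\nabla(\Psi+\phi_v)=0$. Writing $\Pi^i$ for the projection associated with $v_i$, we obtain

$$\int|\Pi^i\nabla\Psi|\to0. \tag{8}$$

Since $\operatorname{tr}\Pi^i\ge1$, we may pass to a subsequence and fix $l$ so that $A^i=\{\Pi^i_{ll}\ge1/n\}$ has measure at least $1/n$.

The lines in direction $l$ that meet $A^i$ in length at least $1/(2n)$ have total measure at least $1/(2n)$. By (8), we can choose one such line for each $i$ so that the integral of $|\Pi^i\nabla\Psi|$ along it tends to zero.

Parametrize this line by $t=o_l$. On $A^i$,

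$$\frac{(\Pi^i\nabla\Psi)_l}{\Pi^i_{ll}}=\psi'(t)-f_i(t),\qquad f_i=-\sum_{j\ne l}\psi'(o_j)\,\frac{\Pi^i_{lj}}{\Pi^i_{ll}}.$$

Set $f_i=0$ off $A^i$. The numbers $o_j$ and $\psi'(o_j)$, for $j\ne l$, are constant on the line. Treating them as free parameters, all the $f_i$ belong to a single family definable in $\mathbb R_{\exp}$.

By (F3), each chosen line contains an interval inside $A^i$, of length bounded below, on which $f_i$ is continuous and monotone. Along a further subsequence these intervals contain a common open interval $U$.

Then $f_i\to\psi'$ in $L^1(U)$. The $f_i$ are monotone and the limit is continuous, so convergence is uniform on a nondegenerate compact subinterval. The graphs over that subinterval converge in the Hausdorff metric.

By (F4), the restriction of $\psi'(t)=-2\pi\sin2\pi t$ to that subinterval is definable in $\mathbb R_{\exp}$. This contradicts (F5). □

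Start at $x_0$ and apply Lemma 2 to $j$ successive blocks. Append $o$ to one history and $o'$ to the other each time. The network states agree after every block, while the log-odds differ by at least $j\gamma$. Take $j\gamma\ge2T$.

Every real number is a finite sum of values of $\psi$. So we can append a common suffix that moves the midpoint of the two log-odds to zero. The states still agree, and the log-odds are now at least $T$ and at most $-T$.

The expected rewards of the first door are then at least $\tanh(T/2)$ and at most $-\tanh(T/2)$. Any readout errs by at least $\tanh(T/2)$ on one of the two histories. Letting $T\to\infty$ completes the proof. □
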